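\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\bE}{\bar{\mathbb{E}}}

\begin{document}
\title{A short proof of pathwise stability for randomly switched
time-varying systems with mean uniformly stable rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, He and Jiang gave a criterion, based on mean uniformly stable
functions (MUSFs), for almost sure global uniform asymptotic stability
of time-varying systems under irreducible semi-Markov switching with
finitely many modes and finite mean sojourn times. We give a short,
self-contained proof that uses no law of large numbers, ergodic theorem
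or renewal theorem. One random maximum bounds all trajectories, and a
one-step recursion shows that it is finite. The printed statement needs
a correction: it is false if the stability radius and the settling time
must be nonrandom and valid with probability one. We obtain
path-dependent constants with probability one, and nonrandom constants
with any prescribed probability below one. We read the MUSF inequality
as holding for all interval lengths, and we index the jump constants in
the direction of the switch. Counterexamples show that the criterion
fails without either convention.
\end{abstract}

\section{Introduction}
A randomly switched system follows one of several vector fields, chosen
by a jump process. Such a system can be stable along almost every path
even though some subsystems are unstable. The usual tool for showing
this is a family of Lyapunov functions, one for each mode
\cite{Branicky}. For time-varying subsystems it is natural to use
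indefinite multiple Lyapunov functions (iMLFs), which satisfy
\begin{equation*}
\dot V_i(t,x)\le\lambda_i(t)V_i(t,x)
\end{equation*}
with rates $\lambda_i(t)$ of either sign.

For constant rates, Chatterjee and Liberzon \cite{CL} proved almost sure
stability under conditions on exponential moments of the sojourn times.
Criteria involving the stationary distribution of a semi-Markov signal
appear in \cite{Wu,Wang}, and linear systems are treated through
Lyapunov exponents in \cite{CM}. Liu, He and Jiang \cite{LHJ} introduced
mean uniformly stable functions (MUSFs), for which the integral of
$\lambda_i$ over a sojourn is bounded by a function $\varphi_i$ of the
sojourn length. Their main result \cite[Theorem~2]{LHJ} derives
stability from
\begin{equation}\label{gamma}
\gamma:=\sum_{i\in\mathbb S}\frac{\pi_i}{m_i}
\Big(\mathbb E[\varphi_i(S_i)]
+\sum_{j\in\mathbb S}p_{ij}\ln\mu_{ij}\Big)<0,
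\end{equation}
in notation recalled below.

The proof in \cite{LHJ} computes long-run averages. It sorts the
sojourns by mode and applies the strong law of large numbers within each
mode. It then imports from \cite{Wu} the limiting frequencies of visits
and transitions, and finally passes from a limit to a supremum. Only
that supremum matters for stability, and we bound it directly. This has
three consequences.
\begin{itemize}
\item The counting processes and their limit theorems disappear. Their
place is taken by one lemma, proved from the Markov property and
dominated convergence.
\item The same estimate covers the sojourn still in progress at time
$t$, which \cite{LHJ} treats as if it were complete.
\item One explicit bound gives uniform stability, uniform attractivity
and, when the Lyapunov functions dominate a power of $|x|$, exponential
stability.
\end{itemize}

The recursion in our lemma is classical. It goes back to Garsia's proof
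of the maximal ergodic theorem \cite{Garsia}, and a related construction
is due to Loynes \cite{Loynes}. We use it as in the proof of Birkhoff's
theorem in \cite[Theorem~4.1.2]{KH}. Curien \cite{Curien} and Fitzsimmons
\cite{Fitz} likewise prove one-sided boundedness of a random walk before
any law of large numbers. Our maximum is a Markov-modulated version of
the maximum of a perturbed random walk \cite{AG}. The contribution here
is to observe that this step alone proves the stability criterion, once
the unfinished sojourn is included in the maximum.

Taken literally, \cite[Theorem~2]{LHJ} cannot be proved. Its definition
of stability asks for nonrandom constants that work with probability
one, and Section~\ref{sec:ill} gives a counterexample. We prove the
theorem in the pathwise sense of \cite[Definition~2.1]{CL}, with
uniformity in the initial time. Two conventions in the hypotheses are
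explained in Remark~\ref{rem:conv}. We add no moment, aperiodicity or
dwell-time assumption.

Section~II sets up the model and proves the lemma. Section~III proves
the stability criteria, and Section~IV justifies the two conventions.

\textit{Notations:} $\mathbb R^+=[0,\infty)$, $|\cdot|$ is the Euclidean
norm, and $I_A$ is the indicator of $A$. The class $\mathcal K_\infty$
consists of the increasing homeomorphisms of $\mathbb R^+$. Empty sums
are zero.

\section{Model formulation and preliminaries}
Let $\mathbb S$ be a finite set of modes. We study
\begin{equation}\label{sys}
\dot x(t)=f_{r(t)}(t,x(t)),\qquad x(t_0)=\phi\in\mathbb R^n.
\end{equation}
Each $f_i$ is piecewise continuous in $t$, is Lipschitz in $x$ on
bounded sets of $(t,x)$, and vanishes at $x=0$. The signal is built from
a sequence $\omega=(r_k,\tau_k)_{k\ge0}$ of modes and positive sojourn
times by
\begin{equation*}
t_{k+1}=t_k+\tau_k,\qquad r(t)=r_k\ \text{ on }[t_k,t_{k+1}).
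\end{equation*}
The initial time $t_0$ ranges over a given subset of $\mathbb R^+$,
which may be a single point or the whole half-line. All hypotheses are
meant for each such $t_0$, with the same data.

\begin{definition}\label{def:signal}
The signal is an irreducible semi-Markov signal if
\begin{equation*}
\mathbb P[r_{k+1}=j,\ \tau_k\le s\mid (r_l,\tau_l)_{l<k},\ r_k=i]
=p_{ij}F_{ij}(s),
\end{equation*}
where $P=[p_{ij}]$ is an irreducible stochastic matrix and the $F_{ij}$
are distribution functions on $(0,\infty)$.
\end{definition}

Let $S_i$ have the law of $\tau_0$ given $r_0=i$, and assume that
$m_i=\mathbb E[S_i]<\infty$. With $\bar\pi$ the stationary distribution
of $P$, put
\begin{equation*}
\bar m=\sum_{i\in\mathbb S}\bar\pi_im_i,\qquad
\pi_i=\bar\pi_im_i/\bar m .
\end{equation*}
Write $\mathbb P_i$ for the law of $\omega$ given $r_0=i$, and set
$\bP=\sum_i\bar\pi_i\mathbb P_i$, with expectation $\bE$. Since every
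$\bar\pi_i$ is positive, a $\bP$-null event is null for every initial
distribution.

Let $\omega'$ be $\omega$ with its first pair deleted, and write
$Z'(\omega)=Z(\omega')$ for a random variable $Z$. By
Definition~\ref{def:signal}:
\begin{enumerate}
\item[(P.1)] given $(r_0,\tau_0,r_1)$, the sequence $\omega'$ has law
$\mathbb P_{r_1}$;
\item[(P.2)] under $\bP$, the sequence $\omega'$ has law $\bP$, because
$\bar\pi P=\bar\pi$.
\end{enumerate}

\begin{lemma}\label{lem}
Let $Y_k=y(r_k,\tau_k,r_{k+1})$ and $B_k=b(\tau_k)$, where $y$ and $b$
are real measurable functions. Suppose that $Y_0$ and $B_0$ are
$\bP$-integrable and that $\bE[Y_0]<0$. Then
\begin{equation}\label{M}
M:=\sup_{k\ge0}\,(Y_0+\dots+Y_{k-1}+B_k)<\infty\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Let $M_N$ be the maximum over $0\le k\le N$ in \eqref{M}. It is
integrable, it increases to $M$, and
\begin{equation}\label{rec}
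M_{N+1}=\max\{B_0,\ Y_0+M_N'\}.
\end{equation}
Thus the event $A=\{M=\infty\}$ equals $\{M'=\infty\}$.

By (P.1), $\mathbb P_i[A]=\sum_jp_{ij}\mathbb P_j[A]$. The set of modes
maximizing $\mathbb P_i[A]$ is therefore closed under transitions. By
irreducibility, $\mathbb P_i[A]$ is a constant $u$. Using (P.1) again
gives $\bE[I_AY_0]=u\,\bE[Y_0]$.

By (P.2), $\bE[I_AM_N]=\bE[I_AM_N']$. Hence \eqref{rec} gives
\begin{align*}
0&\le\bE\big[I_A(M_{N+1}-M_N)\big]\\
&=\bE\big[I_A\max\{B_0-M_N',\,Y_0\}\big]
\xrightarrow[N\to\infty]{}\bE[I_AY_0].
\end{align*}
The limit holds by dominated convergence: $M_N'\to\infty$ on $A$, and
since $M_N'\ge B_1$, the integrand is bounded in absolute value by
$|B_0|+|B_1|+|Y_0|$. So $u\,\bE[Y_0]\ge0$, which forces $u=0$.
\end{proof}

Taking $Y_k=\bar m/2-\tau_k$ and $B_k=0$ gives
$t_k-t_0\ge k\bar m/2-M\to\infty$. The signal is thus a.s.\ defined for
all $t\ge t_0$.

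\begin{definition}\label{def:stab}
System \eqref{sys} is almost surely globally uniformly asymptotically
stable (GUAS a.s.) if, for almost every $\omega$, its solutions exist on
$[t_0,\infty)$ and:
\begin{enumerate}
\item[(1)] for each $\varepsilon>0$ there is
$\delta=\delta(\varepsilon,\omega)>0$ such that
$\sup_{t\ge t_0}|x(t)|<\varepsilon$ for all $t_0$ and $|\phi|<\delta$;
\item[(2)] for each $\rho,\varepsilon>0$ there is
$T=T(\rho,\varepsilon,\omega)\ge0$ such that
$\sup_{t\ge t_0+T}|x(t)|<\varepsilon$ for all $t_0$ and $|\phi|<\rho$.
\end{enumerate}
It is almost surely globally exponentially stable (GES a.s.) if, almost
surely, $\limsup_{t\to\infty}t^{-1}\ln|x(t)|<0$ for all $\phi$.
\end{definition}

\section{Main Results}
We begin with an example that identifies the quantity to be estimated.
The proofs do not depend on it.

\subsection{An illustrative example}\label{sec:ill}
Let $r(t)$ be the Markov chain on $\{1,2\}$ with both jump rates equal
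to $1$, started in mode $1$ at $t_0=0$. Take
\begin{equation*}
f_1=x/2,\qquad f_2=-x,\qquad V_1=V_2=x^2.
\end{equation*}
All hypotheses of \cite[Theorem~2]{LHJ}, and of Theorem~\ref{main}
below, hold with $\varphi_1(s)=s$, $\varphi_2(s)=-2s$, $\mu_{ij}=1$ and
$\gamma=-1/2$. On the event $\{\tau_0>t\}$, which has probability
$e^{-t}$, we have $x(t)=e^{t/2}\phi$. Therefore
\begin{equation*}
\mathbb P\Big[\sup_{t\ge T}|x(t)|<\varepsilon\Big]<1
\quad\text{for all }\phi\ne0,\ \varepsilon>0,\ T\ge0.
\end{equation*}
With nonrandom $\delta$ and $T$, as in \cite[Definition~2]{LHJ}, both
stability and attractivity fail. The overshoot $\sup_t|x(t)/\phi|$ is an
unbounded random variable, whereas the proof in \cite{LHJ} bounds it by
a constant. What can be proved is that it is almost surely finite.

\subsection{Indefinite multiple Lyapunov functions and mean uniformly
stable functions}
The following hypotheses come from \cite{LHJ}.

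\begin{assumption}\label{ass}
There are $\mathcal C^1$ functions $V_i(t,x)\ge0$, piecewise continuous
functions $\lambda_i$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$
and constants $\mu_{ij}>0$ such that, for $t\ge t_0$:
\begin{enumerate}
\item[(A.1)] $\alpha_1(|x|)\le V_i(t,x)\le\alpha_2(|x|)$;
\item[(A.2)] $\partial_tV_i+(\partial_xV_i)f_i\le\lambda_i(t)V_i$;
\item[(A.3)] $V_j(t,x(t))\le\mu_{ij}V_i(t,x(t))$ whenever the signal
switches from $i$ to $j$ at time $t$.
\end{enumerate}
\end{assumption}

\begin{definition}
The rate $\lambda_i$ is a MUSF if there is a continuous function
$\varphi_i:\mathbb R^+\to\mathbb R$ with
$\mathbb E[\varphi_i(S_i)]\in[-\infty,\infty)$ and
\begin{equation}\label{musf}
\int_t^{t+s}\lambda_i(h)\,\mathrm dh\le\varphi_i(s),
\qquad t\ge t_0,\ s\ge0.
\end{equation}
\end{definition}

\begin{remark}\label{rem:conv}
We have fixed two conventions. First, $\mu_{ij}$ is the cost of a switch
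from $i$ to $j$. This is its role in estimate (17) and condition (S.4)
of \cite{LHJ}, although (A.3) is printed there with the indices
transposed. The order does not affect $\gamma$ if $[\mu_{ij}]$ is
symmetric or $P$ is reversible. Second, the length $s$ in \eqref{musf}
is a free parameter, as in \cite[Remark~3]{LHJ}, and is not restricted
to the values taken by $S_i$. Section~IV shows that the criterion is
false under either alternative reading.
\end{remark}

\subsection{Almost sure stability under semi-Markov switching}

\begin{theorem}\label{main}
Let $r(t)$ be an irreducible semi-Markov signal with finitely many modes
and finite mean sojourn times. Suppose that Assumption~\ref{ass} holds
and that
\begin{enumerate}
\item[(S.4)] every $\lambda_i$ is a MUSF, and $\gamma<0$ in
\eqref{gamma}.
\end{enumerate}
Then system \eqref{sys} is GUAS a.s.\ in the sense of
Definition~\ref{def:stab}. Moreover, for each $a\in(0,-\gamma)$ there is
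an a.s.\ finite random variable $M$, the same for all $t_0$ and $\phi$,
such that
\begin{equation}\label{est}
V_{r(t)}(t,x(t))\le e^{M-a(t-t_0)}\,V_{r_0}(t_0,\phi),\quad t\ge t_0.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that each $\varphi_i(S_i)$ is integrable. Otherwise
replace $\varphi_i$ by $\max\{\varphi_i,-L\}$, which preserves
\eqref{musf} and, for large $L$, the inequality $\gamma+a<0$.

Let $C$ bound all the $|\varphi_i|$ on $[0,1]$. Cutting an interval of
length $s$ into at most $1+s$ pieces of length at most $1$, we get from
\eqref{musf}
\begin{equation}\label{lin}
\int_t^{t+s}\lambda_i(h)\,\mathrm dh\le C(1+s).
\end{equation}
Put $w(t)=e^{a(t-t_0)}V_{r(t)}(t,x(t))$ and
\begin{align*}
Y_k&=\varphi_{r_k}(\tau_k)+\ln\mu_{r_kr_{k+1}}+a\tau_k,\\
B_k&=C(1+\tau_k)+a\tau_k .
\end{align*}
For $t\in[t_k,t_{k+1})$, (A.2) gives $\dot w\le(\lambda_{r_k}+a)w$.
Integrating, we obtain
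\begin{equation*}
w(t)\le e^{B_k}w(t_k),\qquad w(t_{k+1})\le e^{Y_k}w(t_k),
\end{equation*}
the first by \eqref{lin} and the second by \eqref{musf} and (A.3). Hence
$w(t)\le e^Mw(t_0)$ as long as the solution exists, with $M$ given by
\eqref{M}. The variables $Y_0$ and $B_0$ are integrable, and
\begin{equation*}
\bE[Y_0]=\bar m(\gamma+a)<0.
\end{equation*}
So $M<\infty$ a.s.\ by Lemma~\ref{lem}. By (A.1),
\begin{equation}\label{KL}
\alpha_1(|x(t)|)\le e^{M-a(t-t_0)}\alpha_2(|\phi|).
\end{equation}
This excludes finite escape, so \eqref{est} holds for all $t\ge t_0$. It
also gives both parts of Definition~\ref{def:stab}, with
\begin{equation}\label{dT}
\begin{split}
\delta&=\alpha_2^{-1}\big(e^{-M}\alpha_1(\varepsilon)\big),\\
T&=\frac1a\max\Big\{0,\
M+\ln\frac{\alpha_2(\rho)}{\alpha_1(\varepsilon)}\Big\}.
\end{split}
\end{equation}
Thus the system is GUAS a.s.
\end{proof}

\begin{remark}
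Given $\eta>0$, choose a number $M_\eta$ with
$\mathbb P_i[M\le M_\eta]\ge1-\eta$ for all $i$. Replacing $M$ by
$M_\eta$ in \eqref{dT} gives nonrandom $\delta$ and $T$. They work for
all $t_0$ and $\phi$ on a single event of probability at least $1-\eta$.
By Section~\ref{sec:ill}, one cannot take $\eta=0$ in general.
\end{remark}

\begin{theorem}\label{ges}
Keep the hypotheses of Theorem~\ref{main}, but replace (A.1) by
\begin{enumerate}
\item[(B.1)] $c|x|^p\le V_i(t,x)$ for some constants $c,p>0$.
\end{enumerate}
Then $\limsup_{t\to\infty}t^{-1}\ln|x(t)|\le\gamma/p$ a.s., and system
\eqref{sys} is GES a.s.
\end{theorem}

\begin{proof}
The proof of \eqref{est} used (A.1) only to exclude finite escape, and
(B.1) does this too. By \eqref{est} and (B.1), the upper limit is at
most $-a/p$. Let $a\uparrow-\gamma$ along a sequence.
\end{proof}

\subsection{Almost sure stability under Markov switching}

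\begin{corollary}
Let $r(t)$ be a finite irreducible Markov chain with generator
$[q_{ij}]$, rates $q_i=-q_{ii}>0$ and stationary distribution $\pi$.
Suppose that (A.2) and (A.3) hold, that the $\lambda_i$ are MUSFs, and
that
\begin{equation*}
\sum_{i\in\mathbb S}\pi_i\Big(q_i\mathbb E[\varphi_i(S_i)]
+\sum_{j\ne i}q_{ij}\ln\mu_{ij}\Big)<0.
\end{equation*}
Then system \eqref{sys} is GUAS a.s.\ under (A.1), and GES a.s.\ under
(B.1).
\end{corollary}

\begin{proof}
Apply Theorems~\ref{main} and~\ref{ges} with $m_i=1/q_i$, $p_{ii}=0$ and
$p_{ij}=q_{ij}/q_i$ for $j\ne i$. Here $\bar\pi_i$ is proportional to
$\pi_iq_i$, so the displayed sum is $\gamma$.
\end{proof}

\subsection{Almost sure stability under renewal process switching}

\begin{corollary}
Let the sojourn times be independent copies of an integrable variable
$S>0$. Independently of them, let the modes be i.i.d.\ with
probabilities $p_i>0$. Suppose that (A.2) and (A.3) hold with
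$\mu_{ij}=\mu\ge1$, that the $\lambda_i$ are MUSFs, and that
\begin{equation*}
\sum_{i\in\mathbb S}p_i\mathbb E[\varphi_i(S)]+\ln\mu<0.
\end{equation*}
Then system \eqref{sys} is GUAS a.s.\ under (A.1), and GES a.s.\ under
(B.1).
\end{corollary}

\begin{proof}
Apply Theorems~\ref{main} and~\ref{ges} with $p_{ij}=\pi_j=p_j$ and
$m_i=\mathbb E[S]$.
\end{proof}

\section{Examples}
The two scalar examples below justify Remark~\ref{rem:conv}. In both,
$t_0=0$ and every sojourn has length $1$.

\textbf{Example 1} (order of the indices). Let $\mathbb S=\{0,1,2\}$,
with indices taken modulo $3$, and let $r_k=k\bmod3$. Choose a smooth
$3$-periodic function $g$ with $g(0)=2$, $g(1)=-2$ and $g(2)=0$. Set
\begin{equation*}
V_i=e^{g(t-i)}x^2,\qquad f_i=-\tfrac12\big(3+\dot g(t-i)\big)x.
\end{equation*}
Then (A.1) holds and $\dot V_i=-3V_i$, so we may take
$\varphi_i(s)=-3s$. At integer times, $V_i\le e^2V_{i+1}$ and
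$V_{i+1}\le e^4V_i$. The transposed condition $V_i\le\mu_{ij}V_j$ thus
allows $\mu_{i,i+1}=e^2$, which would give $\gamma=-1$. However,
$\ln x^2$ changes by $-3-g(1)+g(0)=1$ on each sojourn, so
$x(k)^2=e^k\phi^2$.

\textbf{Example 2} (the unfinished sojourn). Let modes $1$ and $2$
alternate, starting with mode $1$. Put $V_i=x^2$, $\mu_{ij}=1$ and
$f_i=\lambda_i(t)x/2$, where
\begin{equation*}
\lambda_1=\dot\Lambda,\qquad\Lambda(t)=-2t\cos^2(\pi t),
\qquad\lambda_2=-1.
\end{equation*}
Since $\Lambda(t+1)-\Lambda(t)=-2\cos^2(\pi t)\le0$, inequality
\eqref{musf} holds for $s=1$ and all $t$, with $\varphi_1=0$ and
$\varphi_2=-1$. This would give $\gamma=-1/2$. The state does decay
along the switching times, and $x(2k)^2=e^{-3k}\phi^2$. However,
$\Lambda(2k+\frac12)-\Lambda(2k)=4k$, so $x(2k+\frac12)^2=e^k\phi^2$. A
bound on complete sojourns alone is therefore insufficient. This is why
$B_k$ appears in \eqref{M}.

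\section{Conclusion}
In its pathwise form, and with the conventions of
Remark~\ref{rem:conv}, the criterion of Liu, He and Jiang follows from
the finiteness of the single random variable \eqref{M}. The recursion
\eqref{rec} proves this finiteness without computing any long-run
average. The asymptotic and exponential stability statements for
semi-Markov, Markov and renewal switching then all follow from the
estimate \eqref{est}.

\begin{thebibliography}{99}
\bibitem{LHJ}
Q.~Liu, Y.~He, and L.~Jiang, ``Mean uniformly stable function and its
application to almost sure stability analysis of randomly switched
time-varying systems,'' \emph{IEEE Trans. Autom. Control}, 2025,
doi:10.1109/TAC.2025.3580631; arXiv:2401.11655.

\bibitem{Branicky}
M.~S. Branicky, ``Multiple Lyapunov functions and other analysis tools
for switched and hybrid systems,'' \emph{IEEE Trans. Autom. Control},
vol.~43, no.~4, pp.~475--482, 1998.

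\bibitem{CL}
D.~Chatterjee and D.~Liberzon, ``Stabilizing randomly switched
systems,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011;
arXiv:0806.1293.

\bibitem{Wu}
X.~Wu, Y.~Tang, J.~Cao, and X.~Mao, ``Stability analysis for
continuous-time switched systems with stochastic switching signals,''
\emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{Wang}
B.~Wang and Q.~Zhu, ``Stability analysis of semi-Markov switched
stochastic systems,'' \emph{Automatica}, vol.~94, 2018.

\bibitem{CM}
F.~Colonius and G.~Mazanti, ``Decay rates for stabilization of linear
continuous-time systems with random switching,'' arXiv:1511.06461.

\bibitem{Garsia}
A.~M. Garsia, ``A simple proof of E.~Hopf's maximal ergodic theorem,''
\emph{J. Math. Mech.}, vol.~14, pp.~381--382, 1965.

\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent
inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.},
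vol.~58, pp.~497--520, 1962.

\bibitem{KH}
A.~Katok and B.~Hasselblatt, \emph{Introduction to the Modern Theory of
Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{Curien}
N.~Curien, ``Yet another proof of the strong law of large numbers,''
arXiv:2109.04315.

\bibitem{Fitz}
P.~J. Fitzsimmons, ``On a proof of the strong law of large numbers,''
arXiv:2111.05766.

\bibitem{AG}
V.~F. Araman and P.~W. Glynn, ``Tail asymptotics for the maximum of
perturbed random walk,'' \emph{Ann. Appl. Probab.}, vol.~16, 2006;
arXiv:math/0610271.
\end{thebibliography}
\end{document}
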